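# LOWER BOUNDS FOR ERROR ESTIMATES OF THE SECANT METHOD ALONG A GIVEN ORBIT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a posteriori bounds for the secant method that are valid in all Banach spaces and use only the initial constants and norms formed from the iterates and the earlier residuals. None of them is eventually smaller, by a fixed factor, than the computable bound of Argyros. We prove this along every non-terminating orbit generated by divided differences under Potra's hypotheses, with strict convergence and radius conditions, in a finite-dimensional normed space, a Hilbert space, $L^p$ ($2\le p<\infty$) or $C(\Omega)$. Bounds required to hold only in Hilbert spaces can be smaller along certain scalar orbits.

AMS Subject Classification (2020): 65J15, 65H10

Key words: Banach space, secant method, a posteriori estimate, lower bound

## I. Introduction

We are concerned with the secant method

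$$x_{n+1}=x_n-\delta f(x_{n-1},x_n)^{-1}f(x_n) \tag{1}$$

for finding a zero $x^*$ of an operator $f$ between real Banach spaces. We ask how small a guaranteed bound for $\|x_n-x^*\|$ can be once $x_{-1},\dots,x_n$ are known. Put

$$r_n=\|x_{n+1}-x_n\|,\qquad \rho(x)=\|x-x_0\|+\|x-x_{-1}\|.$$

Potra [6], [7] gave sharp bounds in terms of a Lipschitz-type constant $h$. Argyros [1] restarted Potra's theorem at each iterate and obtained a computable bound $c_2(n)$ with

$$c_2(n)\sim\frac{h}{1-h\rho(x^*)}\,r_{n-1}r_{n-2}. \tag{2}$$

Later refinements [2], [3] use an additional centred Lipschitz constant. For Newton's method see Gragg and Tapia [5] and Yamamoto [10], and for exact worst cases in one variable see [8]. Sharpness in Potra's sense means that, for given initial constants, some real quadratic attains the bound. This leaves room for improvement on the other orbits, which is the room that [1] uses.

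We prove that (2) is the limit of such improvements on each individual orbit (Theorem 2 and its corollary). The competing bounds must be valid in all Banach spaces. They may use the initial constants and any norms formed from the iterates and the earlier residuals. The orbit must not terminate, must be generated by divided differences, and must satisfy the convergence and radius conditions strictly. The space may be finite-dimensional with any norm, Hilbert, $L^p$ with $2\le p<\infty$, or $C(\Omega)$. The constant $h$ may be the smallest possible one. We also find the best constant when a centred constant or the norm of the current residual is known.

The proof constructs a second equation, in a larger space, with the same constants, iterates and earlier residuals, whose error nearly equals the bound. Arguing by indistinguishable problems is standard in information-based complexity [9]. The difficulty here is to do so without increasing $h$. The geometry of the larger space matters: along certain scalar orbits, equations in Hilbert spaces stay below (2) by a fixed factor (Theorem 3).

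In the last section we return to the example of [1].

## II. Lower bounds for error estimates

Let $h,q,r>0$ satisfy $hq+2\sqrt{hr}\le1$, let $0<\ell\le h$, and put

$$a_0=\frac1{2h}\sqrt{(1-hq)^2-4hr},\qquad \mu_0=\frac{1-hq}{2h}-a_0 .$$

We write $D_k=\delta f(x_{k-1},x_k)$ and $\beta_k=\|D_0^{-1}f(x_k)\|$.

**Definition 1.** *A triplet $(f,x_0,x_{-1})$ in a Banach space $E$, together with its mapping $\delta f$, belongs to $\mathcal C_\ell(h,q,r)$ if the following hold for an open ball $U=U(x_0,\mu)$ with $\mu\ge\mu_0$. The operator $f$ is Fréchet differentiable on $U$ and continuous on $\bar U$, $x_{-1}\in U$, $r_{-1}\le q$, $D_0$ is invertible, $\beta_0\le r$, and for $x,y,z\in U$*

$$\|D_0^{-1}(\delta f(x,y)-f'(z))\|\le h(\|x-z\|+\|y-z\|), \tag{3}$$

$$\|D_0^{-1}f'(z)-I\|\le\ell\rho(z). \tag{4}$$

For $\ell=h$, (4) follows from (3), and we have the class used in [1]. Smaller values of $\ell$ supply centred information in the spirit of [2], [3].

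**Theorem 1** (Potra [6]; see [1, Theorem 1]). *For a triplet of this class the iterates (1) are well defined and lie in $U(x_0,\mu_0)$ for $n\ge0$. They converge to the only zero $x^*$ of $f$ in $\bar U(x_0,\mu_0)$, and for $n\ge1$*

$$\|x_n-x^*\|\le c(n):=[a_0^2+r_{n-1}(r_{n-1}+r_{n-2})]^{1/2}-a_0 .$$

The bound $c_2(n)$ of [1, (33)] is $c(n)$ with $a_0$ replaced by $d_{n-1}$, where

$$d_n=\frac{[(1-z_nr_{n-1})^2-4z_nr_n]^{1/2}}{2z_n},\qquad z_n=\frac h{1-h(\rho(x_{n-1})+r_{n-1})}. \tag{5}$$

**Definition 2.** *The data at step $n$ are $h,\ell,q,r$ and the norms of all linear combinations of the vectors $x_k-x_0$ ($k\le n$) and $D_0^{-1}f(x_k)$ ($k<n$). An error estimate is a function $b_n\in[0,\infty]$ of these data such that $\|x_n-x^*\|\le b_n$ for every triplet of the class in every Banach space. A residual estimate may also depend on $\beta_n$.*

**Definition 3.** *An $n$-twin of a triplet is a triplet $(\tilde f,x_0,x_{-1})$ of the same class, in a Banach space $\tilde E$ containing $E$ isometrically, with the same iterates $x_1,\dots,x_n$ and with*

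$$\tilde D_0^{-1}\tilde f(x_k)=D_0^{-1}f(x_k),\qquad -1\le k<n .$$

An $n$-twin has the same data at step $n$. Its zero $\tilde x^*$ therefore satisfies $\|x_n-\tilde x^*\|\le b_n$ for every error estimate.

Our assumption on the orbit is:

**(A)** *We have $hq+2\sqrt{hr}<1$, $\mu>\mu_0$, $r_k>0$ for all $k\ge-1$, and*

$$\delta f(x,y)(x-y)=f(x)-f(y),\qquad x,y\in U. \tag{6}$$

Set

$$\alpha=\ell\rho(x^*),\qquad K=\frac h{1-\alpha}.$$

In the proofs of this section we replace $f$ by $D_0^{-1}f$, translate, and multiply the norm by $h$. Thus $D_0=I$, $x_0=0$, $h=1$ and $\ell\le1$. Taking $x=y$ in (3) shows that $\delta f(x,x)=f'(x)$ and that $f'$ is 2-Lipschitz.

We begin with the upper bounds, whose proof is the usual one.

**Proposition 1.** (a) *For every triplet of the class and $n\ge1$,*

$$\beta_n\le hr_{n-1}(r_{n-1}+r_{n-2}),\qquad \|x_n-x^*\|\le\frac{\beta_n}{1-\ell(\rho(x_n)+c(n))}, \tag{7}$$

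*the latter whenever the denominator is positive.*

(b) *Under* (A) *we have $h\rho(x^*)<1$, relation (2) holds, and*

$$n^{-2}\log(r_{n-1}/r_n)\to\infty,\qquad \|x_n-x^*\|\sim r_n,\qquad \inf_{k\ge-1}\frac{\|x_k-x^*\|}{r_k}>0. \tag{8}$$

Proof. (a) With $u=x_n-x_{n-1}$ we have $f(x_n)=\int_0^1(f'(x_{n-1}+tu)-D_{n-1})u\,dt$, and (3) gives the first inequality. Put $e=\|x_n-x^*\|$. Integrating (4) over the segment from $x^*$ to $x_n$ gives $\beta_n\ge e(1-\ell(\rho(x_n)+e))$. Now use $e\le c(n)$.

(b) We have $\rho(x^*)\le q+2\mu_0=1-2a_0<1$. Since $\|D_k-I\|\le\rho(x_k)+r_{k-1}$, the norms $\|D_k^{-1}\|$ are bounded by some $B$. Hence $r_k\le Br_{k-1}(r_{k-1}+r_{k-2})$, and $r_k/r_{k-1}\to0$. This gives $\|x_n-x^*\|\sim r_n$. It also gives (2), because $2d_n\to1-\rho(x^*)$.

For large $k$ we have $2Br_k\le(2Br_{k-1})(2Br_{k-2})$. So $-\log(2Br_k)$ grows at least like a multiple of the Fibonacci numbers. As $r_{k-1}/r_k\ge1/(2Br_{k-2})$, the first part of (8) follows.

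For the last part it suffices that no $x_k$ equals $x^*$. For $k\ge0$ this follows from $r_k>0$. By (6), $f(x_{-1})=x_{-1}-x_1$, so $x_{-1}=x^*$ would imply $x_1=x^*$. ∎

We shall have to change $f$ near $x^*$, and for this we need a property of the space.

**Definition 4.** *$E$ has property* (S) *if for every $\eta\in(0,1)$ there is $C\ge1$ with the following property. For every $N\ge1$ and every subspace $V$ of dimension at most $N$ there are a linear operator $P:E\to E$ and a seminorm $\nu$ on $E$ such that*

$$P|_V=I,\qquad \|P\|\le1+\eta,\qquad \|Px\|\le\nu(x)\le C\|x\|,$$

*and $\nu^2$ has a $CN^2$-Lipschitz Fréchet derivative.*

**Lemma 1.** *The following spaces have property* (S):

(a) *with $P=I$, every space isomorphic to a closed subspace of some $L^p$, $2\le p<\infty$, in particular every Hilbert space and every finite-dimensional normed space;*

(b) *$C(\Omega)$ with the maximum norm, for every compact Hausdorff space $\Omega$.*

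Proof. For $2\le p<\infty$ the function $\|\cdot\|_p^2$ has a $2(p-1)$-Lipschitz derivative. This is the 2-uniform smoothness of $L^p$, see [4]. It gives (a), with $\nu$ a multiple of the $L^p$ norm.

For (b) put $\delta=\eta/N$. The restrictions to $V$ of the point evaluations $\mathrm{ev}_t$ lie in the unit ball of $V^*$. By the volume bound there are points $t_1,\dots,t_M$, with $M\le(3/\delta)^N$, such that the open sets $\{t:\|(\mathrm{ev}_t-\mathrm{ev}_{t_i})|_V\|<\delta\}$ cover $\Omega$. Take a subordinate partition of unity $(\pi_i)$ and put $Tx=\sum x(t_i)\pi_i$. Then $\|x-Tx\|\le\delta\|x\|$ on $V$.

Let $(w_j)$ be an Auerbach basis of $V$, and extend its coordinate functionals to functionals $w_j^*$ of norm one. Define

$$Px=Tx+\sum_j w_j^*(x)(w_j-Tw_j),\qquad \Theta x=\big((x(t_i))_i,(w_j^*(x))_j\big).$$

Then $P|_V=I$ and $\|Px\|\le(1+\eta)\|\Theta x\|_\infty\le(1+\eta)\|x\|$. For $p=2+\log(M+N)=O(N^2)$ we have $\|\Theta x\|_p\le3\|x\|$. Thus $\nu(x)=2\|\Theta x\|_p$ has the required properties. ∎

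Our main result is the following.

**Theorem 2.** *Let a triplet of $\mathcal C_\ell(h,q,r)$ satisfy* (A), *and let $E$ have property* (S). *Let $0<\varepsilon<1$, and let $m\ge2$ be an integer with $\alpha^m<\varepsilon$. Then there is a space $\tilde E$, isomorphic to $E^{m+1}\times\mathbb R^m$, in which for every sufficiently large $n$ there exist*

(a) *an $n$-twin with $\|x_n-\tilde x^*\|\ge(1-\varepsilon)Kr_{n-1}r_{n-2}$;*

(b) *an $n$-twin with the same $\beta_n$ and with $\|x_n-\tilde x^*\|\ge(1-\varepsilon)\beta_n/(1-\alpha)$.*

*These twins satisfy (6). For the spaces of Lemma* 1(a) *they also satisfy $\tilde D_0^{-1}\tilde D_k=D_0^{-1}D_k$ on all of $E$ for $0\le k<n$.*

Proof. For $\lambda\in(\frac12,1)$ put $\lambda_0=1$ and $\lambda_j=\lambda\lambda_{j-1}^2$. Fix $\lambda$ so close to 1 that

$$\lambda_m(1-\alpha^m)>1-\varepsilon,\qquad \tilde\mu:=\lambda_m\mu>\max(\mu_0,r_{-1}). \tag{9}$$

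Define $\eta$ by $1+15\eta=1/\lambda$. Below, $n$ is large and all limits refer to $n\to\infty$. Put

$$g(x)=f(x)-x,\qquad A_k=D_k-I,\qquad \omega_k(x)=\|x-x_{k-1}\|+\|x-x_k\|.$$

Then $A_0=0$, $\|g'-A_k\|\le\omega_k$ and $\|g'\|\le\ell\omega_0$ on $U$.

Let $Z=E\times\mathbb R$ with the norm $\|\xi\|+|y|$, and identify $E$ with $E\times\{0\}$. Take $P$ and $\nu$ from (S) for $V=\operatorname{span}\{x_{-1},\dots,x_n\}$. The operator $P$ maps $U'=U(0,\lambda\mu)$ into $U$, and $\omega_k(P\xi)\le(1+\eta)\omega_k(\xi)$ for $k\le n$.

*Step 1. Turning the last residual into a new direction.* Write $b=x_{n-1}$ and $s=r_{n-2}$. Choose functionals $\varphi_1,\varphi_2$ of norm one with $\varphi_1(x_n-x_{n-2})=\|x_n-x_{n-2}\|$ and $\varphi_2(x_n-b)=r_{n-1}$. For a parameter $\kappa\in(0,1]$ define

$$Q(\xi)=\kappa\,\varphi_1(\xi-x_{n-2})\,\varphi_2(\xi-b),$$

$$\Phi_0(\xi)=(g(\xi),0),\qquad \Phi_1(\xi)=\big(g(b)+A_{n-1}(\xi-b),\,-Q(\xi)\big).$$

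Both maps $\Phi_i:U\to Z$ have 2-Lipschitz derivatives and satisfy $\|\Phi_i'-A_{n-1}\|\le\omega_{n-1}$. Their difference $\Psi=\Phi_1-\Phi_0$ vanishes at $b$ and, by (6), at $x_{n-2}$. Hence

$$\|\Psi'(\xi)\|\le2s+4\|\xi-b\|,\qquad \|\Psi(\xi)\|\le2(s+\|\xi-b\|)\|\xi-b\|. \tag{10}$$

We join the two maps by the familiar logarithmic cut-off. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. With $t=\nu(\xi-b)$ and $L\ge1$ put

$$\chi(\xi)=\vartheta\Big(\frac1L\log\frac{t^2}{(2Cs)^2}\Big),$$

with $\chi=1$ where $t=0$. Thus $\chi=1$ for $t\le2Cs$, in particular for $\|\xi-b\|\le2s$. Also $\chi=0$ for $t\ge Rs$, where $R=2C\exp(L/2)$.

Let $\operatorname{lip}$ denote the pointwise Lipschitz constant. The derivative of $\nu^2$ has norm at most $2C\nu$ and is $C(n+2)^2$-Lipschitz. The chain rule gives $\|\chi'\|\le C'/(Lt)$ and $\operatorname{lip}\chi'\le C'n^2/(Lt^2)$, with $C'\ge1$ independent of $n$. Take $L=C'n^2/\eta$. Then

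$$\|\chi'\|\le\eta/t,\qquad \operatorname{lip}\chi'\le\eta/t^2,\qquad Rs=o(r_{n-3}), \tag{11}$$

the last relation by (8). On $U'$ define

$$\Phi(\xi)=\Phi_0(P\xi)+\chi(\xi)\Psi(P\xi).$$

We claim that

$$\Phi'\text{ is }2\lambda^{-1}\text{-Lipschitz},\qquad \|\Phi'-A_kP\|\le\lambda^{-1}\omega_k\ \ (0\le k<n),\qquad \|\Phi'\|\le\lambda^{-1}\ell\omega_0, \tag{12}$$

$$\Phi(x_k)=(g(x_k),0)\qquad(-1\le k<n). \tag{13}$$

To prove (12), write

$$\Phi'=(1-\chi)(\Phi_0\circ P)'+\chi\,(\Phi_1\circ P)'+(\Psi\circ P)\otimes\chi'.$$

Recall that $\|P\xi-b\|\le t$. Where $\chi$ is not locally constant we have $t\ge2s$, so (10) gives

$$\|(\Psi\circ P)'(\xi)\|\le10t,\qquad \|\Psi(P\xi)\|\le3t\|P\xi-b\|\le3t^2 .$$

By (11), at every point of $U'$,

$$\operatorname{lip}\Phi'\le2(1+\eta)^2+2\cdot10\eta+3\eta\le2/\lambda .$$

Since $U'$ is convex, this is the first assertion of (12). For $k=n-1$ we obtain

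$$\|\Phi'(\xi)-A_{n-1}P\|\le(1+\eta)^2\omega_{n-1}(\xi)+3\eta\|P\xi-b\|\le(1+9\eta)\,\omega_{n-1}(\xi).$$

Next, $\Phi'-(\Phi_0\circ P)'$ vanishes for $t\ge Rs$, and elsewhere its norm is at most $13Rs=o(r_{n-3})$. For $k\le n-2$ we have $\omega_k\ge r_{k-1}\ge r_{n-3}$. Moreover

$$\|(\Phi_0\circ P)'-A_kP\|\le(1+\eta)^2\omega_k,\qquad \|(\Phi_0\circ P)'\|\le(1+\eta)^2\ell\omega_0 .$$

As $(1+\eta)^2<1/\lambda$, the rest of (12) follows for large $n$.

For $k=n-2$ and $k=n-1$, (13) holds because $\Psi(x_k)=0$. For $k\le n-3$, (8) shows that $\nu(x_k-b)\ge\|x_k-b\|$ is at least a fixed multiple of $r_{n-3}$. Hence $\chi(x_k)=0$, and (13) is proved.

*Step 2. Making the new direction ill-conditioned.* Choose functionals $\psi_0,\psi_1$ of norm one such that

$$\sigma(\xi)=\psi_0(\xi-x_0)+\psi_1(\xi-x_{-1})$$

satisfies $\sigma(x^*)=\rho(x^*)$. Put $\sigma_k=\psi_0(x_k-x_0)+\psi_1(x_{k-1}-x_{-1})$. Then $\sigma_0=0$, $|\sigma-\sigma_k|\le\omega_k$ and $\|\sigma'\|\le2$. Define $F:U'\times\mathbb R\to Z$ and linear operators $M_k$ on $Z$ by

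$$F(\xi,y)=\Phi(\xi)-(0,\ell\sigma(\xi)y),\qquad M_k(v,w)=(A_kPv,\,-\ell\sigma_kw).$$

At $\zeta=(\xi,y)$ we have $\omega_k(\zeta)=\omega_k(\xi)+2|y|$ and

$$F'(\zeta)(v,w)=\Phi'(\xi)v-(0,\ell y\,\sigma'v)-(0,\ell\sigma(\xi)w).$$

The norm of an operator on $Z$ is the larger of the norms of its restrictions to $E$ and to $\mathbb R$. For example, (12) gives

$$\|F'(\zeta)-M_k\|\le\max\{\lambda^{-1}\omega_k(\xi)+2|y|,\ \omega_k(\xi)\}.$$

Treating $F'(\zeta)-F'(\bar\zeta)$ and $F'(\zeta)$ in the same way, we get

$$F'\text{ is }2\lambda^{-1}\text{-Lipschitz},\qquad \|F'-M_k\|\le\lambda^{-1}\omega_k\ \ (0\le k<n),\qquad \|F'\|\le\lambda^{-1}\ell\omega_0 . \tag{14}$$

*Step 3. Removing the factor $\lambda^{-1}$.* Let $\tilde E=E\times Z^m$, with

$$\|(\zeta_0,\dots,\zeta_m)\|=\max_j\lambda_j\|\zeta_j\|.$$

The diagonal map $Jx=(x,\dots,x)$ embeds $E$ isometrically. For $X=(\zeta_0,\dots,\zeta_m)$ put

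$$\tilde f(X)=X+\big(g(\zeta_0),F(\zeta_0),F(\zeta_1),\dots,F(\zeta_{m-1})\big),$$

$$\tilde D_kX=X+\big(A_k\zeta_0,M_k\zeta_0,M_k\zeta_1,\dots,M_k\zeta_{m-1}\big),\qquad 0\le k<n .$$

If $\|X\|\le\tilde\mu$, then $\|\zeta_j\|\le\lambda\lambda_{m-1}\mu<\lambda\mu$ for $j<m$. So $\tilde f$ is defined on a neighbourhood of this closed ball. Also $\tilde D_0=I$.

Put $\tilde\omega_k(X)=\|X-Jx_{k-1}\|+\|X-Jx_k\|$. For $j\ge1$ and $W\in\tilde E$, the weighted $j$-th block of $(\tilde f'(X)-\tilde D_k)W$ satisfies

$$\lambda_j\|(F'(\zeta_{j-1})-M_k)W_{j-1}\|\le\frac{\lambda_j}{\lambda\lambda_{j-1}^2}\,\tilde\omega_k(X)\|W\|=\tilde\omega_k(X)\|W\|.$$

The same cancellation occurs in the other two parts of (14). The block $j=0$ obeys these bounds by hypothesis. Therefore

$$\tilde f'\text{ is 2-Lipschitz},\qquad \|\tilde f'-\tilde D_k\|\le\tilde\omega_k,\qquad \|\tilde f'-I\|\le\ell\tilde\omega_0 . \tag{15}$$

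By (13), $\tilde f(Jx_k)=Jf(x_k)$ for $-1\le k<n$. Moreover $\tilde D_kJv=JD_kv$ whenever $Pv=v$.

Set $\delta\tilde f(Jx_{k-1},Jx_k)=\tilde D_k$ for $0\le k<n$. For every other pair let $\delta\tilde f(X,Y)=\int_0^1\tilde f'(X+\tau(Y-X))\,d\tau$. By (15) and the preceding identities, conditions (3), (4) and (6) hold, and the iterates are $Jx_k$ for $k\le n$. In view of (9) we have an $n$-twin. The case $P=I$ gives the last assertion of the theorem.

*Step 4. The error.* Write the zero of the twin as $\tilde x^*=(\zeta_0,\dots,\zeta_m)$, with $\zeta_j=(\xi_j,y_j)$ and $y_0=0$. Since $\|\xi_0\|\le\mu_0$ and $f(\xi_0)=0$, Theorem 1 gives $\xi_0=x^*$. The other blocks satisfy $\zeta_j=-F(\zeta_{j-1})$.

Equation (1) says that $g(b)+A_{n-1}(x_n-b)=-x_n$. Hence, for $\|\xi-b\|\le2s$,

$$\Phi(\xi)=\big(-x_n+A_{n-1}P(\xi-x_n),\,-Q(P\xi)\big). \tag{16}$$

For large $n$ we have $\|A_{n-1}P\|\le2$. By induction on $j$, every $\xi_j$ lies in the ball where (16) holds, and

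$$\|\xi_j-x_n\|\le2^j\|x^*-x_n\|=o(r_{n-1}),\qquad y_j=\ell\sigma(\xi_{j-1})\,y_{j-1}+Q(P\xi_{j-1}).$$

Here $\ell\sigma(\xi_{j-1})\to\alpha$. By the choice of $\varphi_1$ and $\varphi_2$, uniformly in $\kappa$,

$$Q(P\xi_{j-1})\sim Q(x_n)=\kappa\,r_{n-1}\|x_n-x_{n-2}\|\sim\kappa\,r_{n-1}r_{n-2}.$$

Consequently

$$\|Jx_n-\tilde x^*\|\ge\lambda_my_m\sim\frac{\lambda_m(1-\alpha^m)}{1-\alpha}\,Q(x_n).$$

With $\kappa=1$ and (9) this proves (a).

For (b) take $\kappa=\min\{1,\ \beta_n/(r_{n-1}\|x_n-x_{n-2}\|)\}$. Then $Q(x_n)\le\beta_n$, and $Q(x_n)\sim\beta_n$ by (7). By (16), the block $j=0$ of $\tilde f(Jx_n)$ is $f(x_n)$ and the other blocks equal $(0,-Q(x_n))$. So $\|\tilde f(Jx_n)\|=\beta_n$, and (b) follows. ∎

**Corollary.** *Along every orbit satisfying* (A) *in a space with property* (S), *every error estimate $b_n$ and every residual estimate $b_n'$ satisfy*

$$\liminf_{n\to\infty}\frac{b_n}{r_{n-1}r_{n-2}}\ge\frac h{1-\ell\rho(x^*)},\qquad \liminf_{n\to\infty}\frac{b_n'}{\beta_n}\ge\frac1{1-\ell\rho(x^*)}.$$

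*The estimates obtained from (7) attain both constants. For $\ell=h$ the first inequality reads $\liminf b_n/c_2(n)\ge1$.*

Proof. Apply the estimates to the twins and let $\varepsilon\to0$. The remaining assertions follow from Proposition 1. ∎

If $E$ is finite-dimensional, so is $\tilde E$, and it is enough that the estimates be valid in finite-dimensional spaces. The next iterate cannot be added to the data, because $r_n+c(n+1)$ is a valid bound asymptotic to the true error.

The corollary does not cover [1, (21)], which uses the exact Lipschitz constant of the restarted problem. That constant is not among our data. We do not know whether property (S) can be omitted.

We next show that Hilbert spaces cannot replace the spaces $\tilde E$ above.

**Theorem 3.** *Let $E=\mathbb R$ and $\ell=h$, and assume* (A) *and $x_{-1}<x_0<x^*$. Suppose that no polynomial of degree at most two agrees with $f$ at all the iterates lying in $[x_0,x^*]$. Then there is $\delta>0$ such that, for all large $n$, every $n$-twin in a Hilbert space satisfies $\|x_n-\tilde x^*\|\le(1-\delta)c_2(n)$.*

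Proof. Otherwise, along a subsequence, there are normalized Hilbert space twins $f_n$ with zeros $x_n^*$ and $\|x_n-x_n^*\|\ge(1-o(1))c_2(n)$. Their derivatives extend to the closed ball of radius $\mu_0$ as 2-Lipschitz maps. By Theorem 1, $\|x_n-x_n^*\|\to0$.

Let $v_n$ be the unit vector along $x_n-x_n^*$. By (2) and (7),

$$\|f_n'(x^*)v_n\|\le\frac{\|f_n(x_n)\|}{\|x_n-x_n^*\|}+o(1)\le1-\rho(x^*)+o(1).$$

Write $x^*=Dd$ with $D>0$ and $\|d\|=1$. Then $\rho(x^*)=r_{-1}+2D$, while $\|f_n'(0)-I\|\le r_{-1}$. Thus

$$\langle(f_n'(x^*)-f_n'(0))v_n,v_n\rangle\le-2D+o(1). \tag{17}$$

Restrict $f_n$ to a plane containing $d$ and $v_n$, and project its values orthogonally onto that plane. (If the space is a line, first add a second coordinate on which the map is the identity.) Identify these planes isometrically, keeping $d$ fixed. By the Arzelà–Ascoli theorem we may assume that the resulting maps converge in $C^1$, on the closed disc of radius $\mu_0$, to a map $G$, and that $v_n\to v$. Then $G'$ is 2-Lipschitz and $G(x_k)=f(x_k)$ for $k\ge0$.

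The function $\gamma=\langle G,v\rangle$ has a 2-Lipschitz gradient. Together with (17) this forces

$$\nabla\gamma(\tau d)=\nabla\gamma(0)-2\tau v,\qquad 0\le\tau\le D .$$

If $v=\pm d$, then $\langle G,d\rangle$ is quadratic on $[0,x^*]$, contrary to the hypothesis.

Otherwise take orthonormal coordinates $(t_1,t_2)$ along $d+v$ and $d-v$, and put

$$\gamma_0(z)=\gamma(0)+\langle\nabla\gamma(0),z\rangle-t_1^2+t_2^2 .$$

The functions $\gamma$ and $\gamma_0$ have the same values and gradients on $[0,x^*]$. Let $\Pi$ be the coordinate rectangle with this diagonal; it lies in the disc. For $z\in\Pi$ and $w$ on the diagonal,

$$|\gamma(z)-\gamma(w)-\langle\nabla\gamma(w),z-w\rangle|\le\|z-w\|^2 .$$

Choosing $z-w$ parallel to the first axis gives $\gamma(z)\ge\gamma_0(z)$. Choosing it parallel to the second gives the reverse inequality. So $\gamma=\gamma_0$ on $\Pi$.

When $t_1$ increases by $\tau$ within $\Pi$, the increment of $\partial_1G$ has norm at most $2\tau$ and $v$-component $-2\tau$. It therefore equals $-2\tau v$. Likewise the increment of $\partial_2G$ along the second axis is $2\tau v$. Hence $G-\gamma_0v$ is affine in each coordinate separately, and $G$ is a polynomial of degree at most two on $\Pi$. This again contradicts the hypothesis. ∎

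The condition on polynomials holds, for example, whenever the iterates increase and $f$ is analytic on $U$ but is not a polynomial of degree at most two.

## III. Applications

The example in [1] is $f(x)=x^2-16$ with $x_{-1}=3$ and $x_0=3.2$. Here $h=\ell=1/6.2$, $q=0.2$, $r=144/155$, $a_0=1.8$ and $\mu_0=1.2$. The identity

$$x_{n+1}-4=\frac{(x_n-4)(x_{n-1}-4)}{x_n+x_{n-1}}$$

shows that the orbit does not terminate, so (A) holds for any $\mu>1.2$. It also shows that the error is asymptotic to $r_{n-1}r_{n-2}/8$. On the other hand $\alpha=9/31$ and $K=1/4.4$.

Since $|\xi|+|y|=\max(|\xi+y|,|\xi-y|)$, the space $\tilde E$ is here $\mathbb R^{2m+1}$ with the maximum norm. As $\alpha^4<0.01$, Theorem 2 gives, for every large $n$, a system of nine equations with the same data and with error at least $0.99\,c_2(n)$. The scalar error is asymptotic to $0.55\,c_2(n)$. No such system exists in a strictly convex norm.

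**Proposition 2.** *In this example, every $n$-twin with $n\ge2$ in a strictly convex space has $\tilde x^*=4$.*

Proof. Let $d$ be the unit vector $1\in\mathbb R\subset\tilde E$, and let $\varphi$ be a functional with $\varphi(d)=\|\varphi\|=1$. On $[3,x_1]$ the map $u(t)=\tilde D_0^{-1}\tilde f(td)$ has a $2h$-Lipschitz derivative. It equals $h(t^2-16)d$ at $3$, $3.2$ and $x_1$.

The function $h(t^2-16)-\varphi(u(t))$ is convex and vanishes at these three points, so it vanishes identically. Thus $\varphi(u'(t)-u'(s))=2h(t-s)$, and strict convexity gives $u'(t)-u'(s)=2h(t-s)d$. Hence $u(t)=h(t^2-16)d$ and $u(4)=0$. Since $|4-x_0|<\mu_0$, Theorem 1 identifies this zero with $\tilde x^*$. ∎

The values printed in [1] under formula (33) coincide with those obtained by putting $h$ in place of $z_n$ in (5), which is formula [1, (39)]. Recomputing gives the following table.

| $n$ | error | printed in [1] | $c_2(n)$ |
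|---|---|---|---|
| 2 | $1.408\cdot10^{-2}$ | $3.097\cdot10^{-2}$ | $4.022\cdot10^{-2}$ |
| 3 | $2.240\cdot10^{-4}$ | $3.609\cdot10^{-4}$ | $5.685\cdot10^{-4}$ |
| 4 | $3.95\cdot10^{-7}$ | $5.108\cdot10^{-7}$ | $7.182\cdot10^{-7}$ |

On this orbit [1, (39)] is asymptotic to $r_{n-1}r_{n-2}/6.2$, and the residual bound [1, (56)] is asymptotic to $\beta_n/(1-8/31)$. Both lie below the limits in the corollary, so the twins violate them. The auxiliary condition (H) of [1] does not exclude these twins: it depends only on $h,q,r$, and its left side is here at most $0.93/3.6+2\sqrt{0.28/3.6}<1$.

Thus (39) and (56) of [1] do not hold under their stated hypotheses, while (33) has the best possible asymptotic constant among error estimates.

## REFERENCES

[1] ARGYROS, I. K.: Error bounds for the secant method. Math. Slovaca 41, 1991, 69–82.

[2] ARGYROS, I. K.: New sufficient convergence conditions for the secant method. Czechoslovak Math. J. 55, 2005, 175–187.

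[3] ARGYROS, I. K.—HILOUT, S.: Weaker convergence conditions for the secant method. Appl. Math. 59, 2014, 265–284.

[4] BALL, K.—CARLEN, E. A.—LIEB, E. H.: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. 115, 1994, 463–482.

[5] GRAGG, W. B.—TAPIA, R. A.: Optimal error bounds for the Newton–Kantorovich theorem. SIAM J. Numer. Anal. 11, 1974, 10–13.

[6] POTRA, F. A.: An error analysis for the secant method. Numer. Math. 38, 1982, 427–445.

[7] POTRA, F. A.: Sharp error bounds for a class of Newton-like methods. Libertas Math. 5, 1985, 71–84.

[8] RUBBENS, A.—BOUSSELMI, N.—HENDRICKX, J. M.—GLINEUR, F.: Performance estimation of second-order optimization methods on classes of univariate functions. arXiv:2506.22764, 2025.

[9] TRAUB, J. F.—WOŹNIAKOWSKI, H.: A General Theory of Optimal Algorithms. Academic Press, New York, 1980.

[10] YAMAMOTO, T.: A method for finding sharp error bounds for Newton's method under the Kantorovich assumptions. Numer. Math. 49, 1986, 203–220.
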